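# A Short Proof That the Error Bounds for CG and Symmetric Lanczos Methods Are Sharp

Claude

*Autonomous unpublished manuscript*

## Abstract

In 2005, R.-C. Li showed that the classical condition number bound for the Conjugate Gradient (CG) method is attained, up to a modest factor, by a single linear system at all steps. We give a short proof of this theorem. For every order $n\ge2$ and every $0<\delta<1$, we write down a tridiagonal system with condition number at most $1/\delta$. In exact arithmetic and from a zero initial guess, its CG errors are within a factor $\sqrt2$ of the bound at every step $1\le k<n$. The errors are read off from entries of the matrix $(q^{|i-j|})$, without computing any eigenvalue, orthogonal polynomial or trigonometric sum.

The same device recovers Li's exact residual formulas and his sharpness results for positive definite MINRES and for the Lanczos approximations to a simple largest eigenvalue and its eigenvector.

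## 1 Introduction

Let $A$ be an $n\times n$ Hermitian positive definite matrix and let $b\ne0$. Throughout, arithmetic is exact and the initial guess is zero. The $k$th CG approximation $x_k$ to the solution of $Ax=b$ minimizes $\|b-Ax\|_{A^{-1}}$ over the Krylov subspace

$$\mathcal K_k\equiv\mathcal K_k(A,b)=\operatorname{span}\{b,Ab,\dots,A^{k-1}b\}.$$

MINRES minimizes $\|b-Ax\|_2$ over the same subspace. Fix $0<\delta<1$ and set

$$q=\frac{1-\sqrt\delta}{1+\sqrt\delta},\qquad \varepsilon_k=\frac{2q^k}{1+q^{2k}}. \tag{1.1}$$

If the spectral condition number satisfies $\kappa(A)\le1/\delta$, the residual $r_k=b-Ax_k$ obeys Meinardus's bound [10]

$$\frac{\|r_k\|_{A^{-1}}}{\|r_0\|_{A^{-1}}}\le\varepsilon_k. \tag{1.2}$$

The same bound holds for MINRES in the 2-norm.

Meinardus gave a system that attains (1.2) at $k=n-1$. Greenbaum [3] showed that the underlying polynomial min-max bound can be attained at any prescribed step, with a right-hand side that depends on the step. Li [6] asked whether *one* system can stay close to (1.2) at *all* steps. His main theorem [6, (1.6)] says that it can. We prove it in the following form.

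> *For every $n\ge2$ and $0<\delta<1$ there is a positive definite system of order $n$ with $\kappa(A)\le1/\delta$ such that*
> $$\frac{\varepsilon_k}{\sqrt2}<\frac{\|r_k\|_{A^{-1}}}{\|r_0\|_{A^{-1}}}<\varepsilon_k\qquad\text{for all }1\le k<n. \tag{1.3}$$

The proof in [6] places the eigenvalues at translated Chebyshev zeros, factors a Vandermonde matrix by means of trigonometric sums, and solves a least squares problem with a pseudo-inverse. Its factor in place of $\sqrt2$ tends to $(1+\sqrt\delta)/(\sqrt2\,\delta^{1/4})$ as $k$ grows, and so is unbounded as $\delta\to0$. Li [7] later obtained the factor $\sqrt2$ from a closed formula for Meinardus's example. Liesen and Tichý [9] studied the next-to-last step for tridiagonal Toeplitz matrices. The computation in [6] can be shortened by using kernel polynomials [13, §3.1], but it then still needs the spectrum, a discrete orthogonality relation, and a comparison of the resulting sum with $\varepsilon_k$.

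Our proof needs none of these. The matrix $K=(q^{|i-j|})$, indexed by $|i|,|j|<n$, has a tridiagonal inverse. Take $A=K^{-1}$ and let $b=e_0$ be the *middle* unit vector, so that $\|b\|_{A^{-1}}=1$. Every $x\in\mathcal K_k$ vanishes at the positions $\pm k$. With $z=e_k+e_{-k}$, the Cauchy–Schwarz inequality gives

$$2q^k=z^*K(b-Ax)\le\sqrt{2+2q^{2k}}\;\|b-Ax\|_{A^{-1}}. \tag{1.4}$$

This is already the lower bound in (1.3). Gershgorin's theorem bounds $\kappa(A)$, and reflection symmetry reduces the order from $2n-1$ to $n$.

Several ingredients come from earlier work. The matrix $K$ is that of Kac, Murdock and Szegő [4]. Hiding part of a geometric solution behind a tridiagonal matrix is the idea of Nesterov's lower bound for first-order methods [11, Theorem 2.1.13]. That bound concerns the Euclidean error in infinite dimensions, and converting it to the norm in (1.2) by norm equivalence loses a factor $\sqrt\kappa$. Demko, Moss and Smith [2] linked the decay of inverses of band matrices to the rate $q$. Deift and Trogdon [1] found relative CG errors exactly equal to $q^k$ in a limit of Wishart matrices. What we contribute is the argument (1.4), which measures two entries of the error directly in the CG norm. We have not seen it elsewhere. The constant $\sqrt2$ itself is due to [7].

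Section 2 records the facts about $K$, and Section 3 shows when an estimate like (1.4) is an equality. Section 4.1 proves (1.3). Section 4.2, which is not needed for (1.3), uses the same device to prove Li's formula for Chebyshev zeros [6, Theorem 4.1]. Section 5 treats the Lanczos method, and Section 6 concludes.

**Notation.** For positive definite $M$, we write $\|y\|_M=\sqrt{y^*My}$. The entry of a vector $y$ with index $j$ is $y_{(j)}$, the corresponding unit vector is $e_j$, and $\mathbf 1$ is the vector of all ones. We set $\mathcal K_0=\{0\}$ and, as in [6],

$$\Xi_{\delta,k}=2+\sum_{j=1}^{k-1}\left(q^j+q^{-j}\right)^2.$$

## 2 A matrix with a tridiagonal inverse

Let $n\ge2$ and $m=n-1$. In this section, rows and columns are indexed by $-m,\dots,m$. Define

$$K=\left(q^{|i-j|}\right),\qquad G=\frac1{1-q^2}\begin{pmatrix}1&-q&&&\\-q&1+q^2&-q&&\\&\ddots&\ddots&\ddots&\\&&-q&1+q^2&-q\\&&&-q&1\end{pmatrix}.$$

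Call $x$ *even* if $x_{(-j)}=x_{(j)}$ for all $j$. For $0\le k\le n$, let $\mathcal E_k$ be the $k$-dimensional space of even vectors with $x_{(j)}=0$ for $|j|\ge k$.

**Lemma 2.1** *We have $G^{-1}=K$, the eigenvalues of $G$ lie in $[\sqrt\delta,1/\sqrt\delta\,]$, and $\mathcal K_k(G,e_0)=\mathcal E_k$ for $0\le k\le n$.*

*Proof:* The expression $(1+q^2)q^{|d|}-q\,(q^{|d-1|}+q^{|d+1|})$ equals $1-q^2$ for $d=0$ and vanishes for all other integers $d$. So does $q^d-q\cdot q^{|d-1|}$ for $d\ge0$. These two facts are the interior rows and the end rows of $GK=I$.

The Gershgorin intervals of $(1-q^2)G$ are $[(1-q)^2,(1+q)^2]$ and its subinterval $[1-q,1+q]$. Divide by $1-q^2$ and use $(1-q)/(1+q)=\sqrt\delta$.

Finally, for $j\le m$ the vector $G^je_0$ is even, is nonzero at the positions $\pm j$, and vanishes beyond them. ∎

## 3 A least squares problem

Both CG and MINRES minimize $\|b-Ax\|_M$ over $\mathcal K_k$. One test vector determines the minimum.

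**Lemma 3.1** *Let $M$ be positive definite. If $0\ne z\in\mathcal K_{k+1}$ and $z^*MAx=0$ for all $x\in\mathcal K_k$, then*

$$\min_{x\in\mathcal K_k}\|b-Ax\|_M=\frac{|z^*Mb|}{\|z\|_M}.$$

*Proof:* Since $\mathcal K_{k+1}=\operatorname{span}\{b\}+A\mathcal K_k$, the $M$-orthogonal complement of $A\mathcal K_k$ in $\mathcal K_{k+1}$ has dimension at most one. It is therefore spanned by $z$. The smallest residual is the projection of $b$ onto this complement. ∎

To pass between the two methods, define for $g\ne0$

$$\rho_k(A,g)=\min_{\deg\phi\le k,\ \phi(0)=1}\frac{\|\phi(A)g\|_2}{\|g\|_2}.$$

The vectors $b-Ax$ with $x\in\mathcal K_k$ are exactly the vectors $\phi(A)b$ for these polynomials $\phi$. Hence the relative residuals, each in its own norm, are

$$\rho_k(A,A^{-1/2}b)\ \text{ for CG},\qquad\rho_k(A,b)\ \text{ for MINRES}. \tag{3.1}$$

## 4 Sharpness of the bound for CG

### 4.1 The main theorem

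**Theorem 4.1** *Let $n\ge2$ and $0<\delta<1$. There is a real symmetric positive definite tridiagonal matrix $A$ of order $n$ with $\kappa(A)\le1/\delta$ such that CG with $b=(1,0,\dots,0)^T$ gives*

$$\frac{\|r_k\|_{A^{-1}}}{\|r_0\|_{A^{-1}}}=\varepsilon_k\sqrt{\frac{1+q^{2k}}2}\qquad\text{for }1\le k<n. \tag{4.1}$$

*In particular, (1.3) holds.*

*Proof:* The $n$-dimensional space $\mathcal E_n$ of all even vectors is invariant under $G$. Let $A$ be the restriction of $G$ to it, and let $b=e_0$. By Lemma 2.1, $\kappa(A)\le1/\delta$, the inverse $A^{-1}$ is the restriction of $K$, and $\mathcal K_k=\mathcal E_k$.

Take $z=e_k+e_{-k}\in\mathcal K_{k+1}$. For $x\in\mathcal K_k$ we have $z^*KAx=z^*x=0$. The entries of $K$ give

$$z^*Kb=2q^k,\qquad z^*Kz=2+2q^{2k},\qquad b^*Kb=1.$$

By Lemma 3.1 with $M=A^{-1}$, the relative residual is $2q^k/\sqrt{2+2q^{2k}}$, which is (4.1). In the orthonormal basis $e_0,\ (e_j+e_{-j})/\sqrt2$ $(1\le j<n)$, the matrix $A$ is tridiagonal and $b$ is the first unit vector. ∎

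Explicitly, $(1-q^2)A$ has diagonal $(1+q^2,\dots,1+q^2,1)$ and off-diagonal $(-\sqrt2\,q,-q,\dots,-q)$.

**Corollary 4.1** *Let $n\ge2$, $0<\delta<1$ and $0\ne b\in\mathbb C^n$. For each of CG and MINRES there is a positive definite matrix with condition number at most $1/\delta$ for which the $k$th relative residual equals the right-hand side of (4.1) for all $1\le k<n$.*

*Proof:* Take $A$ from Theorem 4.1 and $v=(1,0,\dots,0)^T$. By (3.1), CG on $(A,v)$ and MINRES on $(A,A^{-1/2}v)$ have these residuals. Replace $A$ by $QAQ^*$, where the unitary matrix $Q$ maps the respective right-hand side to a multiple of $b$. ∎

The quantitative form of sharpness in [6, Corollary 4.1] bounds the ratio of $\varepsilon_k$ to the relative residual by the maximum over $k$ of $\sqrt{2\Xi_{\delta,k+1}}/(q^k+q^{-k})$. (The supremum over systems printed there must be read as an infimum, since some systems are solved in one step.) This quantity exceeds $\sqrt2$ because $\Xi_{\delta,k+1}>(q^k+q^{-k})^2$. So Corollary 4.1 above implies that result.

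REMARK 4.1 The same $z$ handles Meinardus's example. Take indices modulo $2m$, let $S$ be the cyclic shift, and replace $G$ by $(q+q^{-1})I-S-S^{-1}$. On even vectors this matrix has order $n$ and condition number exactly $1/\delta$.

The sequence $h_d=q^d+q^{2m-d}$ has $h_0=h_{2m}$ and satisfies $h_{d-1}+h_{d+1}=(q+q^{-1})h_d$ for $0<d<2m$. Thus $G^{-1}$ is a multiple of $(h_{|i-j|})$. Lemma 3.1 and the identity $h_0+h_{2k}=(q^k+q^{-k})h_k$ give

$$\frac{\|r_k\|^2_{A^{-1}}}{\|r_0\|^2_{A^{-1}}}=\frac{2h_k^2}{h_0(h_0+h_{2k})}=\frac{\varepsilon_k^2}{2}\left(1+\frac{h_{2k}}{h_0}\right),\qquad1\le k\le m.$$

This recovers the closed formula of [7], including equality in (1.2) at $k=n-1$.

### 4.2 Eigenvalues at translated Chebyshev zeros

We now prove the formula of [6, Theorem 4.1] for Li's own example. Let $0<\alpha<\beta$ and $\delta=\alpha/\beta$. Since $q+q^{-1}=2(1+\delta)/(1-\delta)$, the $n$ translated Chebyshev zeros on $[\alpha,\beta]$ are

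$$\lambda_j=\frac{\beta-\alpha}4\left(q+q^{-1}-2\cos\theta_j\right),\qquad\theta_j=\frac{(2j-1)\pi}{2n},\qquad1\le j\le n. \tag{4.2}$$

A Hermitian matrix with these eigenvalues has condition number

$$\frac{\lambda_n}{\lambda_1}=\frac{1+\delta+(1-\delta)\cos\frac\pi{2n}}{1+\delta-(1-\delta)\cos\frac\pi{2n}}<\frac1\delta.$$

**Theorem 4.2** *Let $A=U\Lambda U^*$ with $U$ unitary and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ given by (4.2), and let $b\ne0$. Put $g=\Lambda^{-1/2}U^*b$ for CG and $g=U^*b$ for MINRES. For $0\le k<n$, the $k$th relative residual is $\rho_k(\Lambda,g)$, and*

$$\frac{\sqrt n\min_j|g_{(j)}|}{\|g\|_2}\sqrt{\frac2{\Xi_{\delta,k+1}}}\le\rho_k(\Lambda,g)\le\frac{\sqrt n\max_j|g_{(j)}|}{\|g\|_2}\sqrt{\frac2{\Xi_{\delta,k+1}}}. \tag{4.3}$$

*Both inequalities are equalities if all $|g_{(j)}|$ are equal.*

*Proof:* The first claim is (3.1). For any $\phi$, the norm $\|\phi(\Lambda)g\|_2$ lies between $\min_j|g_{(j)}|$ and $\max_j|g_{(j)}|$ times $\|\phi(\Lambda)\mathbf 1\|_2$. So it suffices to show that $\rho_k(\Lambda,\mathbf 1)=\sqrt{2/\Xi_{\delta,k+1}}$.

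Let $j$ run up to $2n$ in (4.2), and put $D=\operatorname{diag}(\lambda_1,\dots,\lambda_{2n})$. This lists each eigenvalue twice, so $\rho_k(D,\mathbf 1)=\rho_k(\Lambda,\mathbf 1)$. The $2n$ angles are equally spaced on the circle. Hence the Fourier vectors $f_\ell=(2n)^{-1/2}(e^{\mathrm i\ell\theta_j})_{j=1}^{2n}$, $|\ell|<n$, are orthonormal. By (4.2),

$$Df_\ell=\frac{\beta-\alpha}4\left[(q+q^{-1})f_\ell-f_{\ell-1}-f_{\ell+1}\right].$$

As in Lemma 2.1, $\mathcal K_k(D,f_0)$ is therefore spanned by the vectors $f_\ell+f_{-\ell}$ with $0\le\ell<k$, for each $k\le n$.

The even sequence $w_\ell=(q^\ell+q^{-\ell})/2$ satisfies $w_{\ell-1}+w_{\ell+1}=(q+q^{-1})w_\ell$. So the vector

$$z=\sum_{|\ell|\le k}w_\ell f_\ell\in\mathcal K_{k+1}(D,f_0)$$

is orthogonal to $Df_\ell$ for $|\ell|<k$. Also $z^*f_0=1$ and $\|z\|_2^2=\sum_{|\ell|\le k}w_\ell^2=\Xi_{\delta,k+1}/2$. Apply Lemma 3.1 with $M=I$. ∎

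Here $z$ is the classical kernel polynomial [13, §3.1] written in Fourier coordinates.

## 5 Sharpness of the bounds for the Lanczos method

Let $n\ge3$ and let $A$ be Hermitian with eigenvalues $\lambda_1\le\dots\le\lambda_{n-1}<\lambda_n$. Let $u$ be a unit eigenvector for $\lambda_n$. Write the starting vector as $b=c+\eta u$ with $c\perp u$, and assume $c\ne0$ and $\eta\ne0$. The restriction $B$ of $\lambda_nI-A$ to $u^\perp$ is positive definite, with extreme eigenvalues

$$\gamma=\lambda_n-\lambda_{n-1},\qquad\Gamma=\lambda_n-\lambda_1.$$

Let $\psi_k=\angle(u,\mathcal K_k)$, and let $\mu_k$ be the largest Ritz value from $\mathcal K_k$. When $\gamma/\Gamma\ge\delta$, the bounds of Kaniel [5] and Saad [12] read

$$\tan\psi_k\le\varepsilon_{k-1}\tan\psi_1,\qquad\lambda_n-\mu_k\le\Gamma\varepsilon_{k-1}^2\tan^2\psi_1. \tag{5.1}$$

Li studied their sharpness in [6, §6] and [8], and the reduction to a linear system used below follows his. We consider two examples, both with $\lambda_n=0$ and $\gamma/\Gamma\ge\delta$.

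- **Example I.** Take a real unit vector $c$ of length $n-1$ and the matrix $B$ that Corollary 4.1 provides for MINRES. Set $A=\operatorname{diag}(-B,0)$ and $b=(c^T,1)^T$.
- **Example II** (from [6]). The eigenvalues of $B$ are the $n-1$ translated Chebyshev zeros on $[\alpha,\beta]$, with $\delta=\alpha/\beta$. Let $t_-$ and $t_+$ be the smallest and largest moduli of the coordinates of $c$ in an orthonormal eigenbasis of $B$. Put
$$s_k^\pm=\left[1+\frac{|\eta|^2}{t_\pm^2}\,\frac{\Xi_{\delta,k}}{2(n-1)}\right]^{-1/2},$$
with $s_k^-=0$ if $t_-=0$.

### 5.1 The eigenvector

**Theorem 5.1** *Let $1\le k<n$. In Example I, $\tan\psi_k\ge\varepsilon_{k-1}\tan\psi_1/\sqrt2$. In Example II, $s_k^-\le\sin\psi_k\le s_k^+$.*

*Proof:* The space $\mathcal K_k$ consists of the vectors $\phi(B)c+\phi(0)\eta u$ with $\deg\phi<k$. Those with $\phi(0)=0$ are orthogonal to $u$. Scaling the others so that $\phi(0)=1$ gives

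$$\tan\psi_k=\rho_{k-1}(B,c)\,\frac{\|c\|_2}{|\eta|}=\rho_{k-1}(B,c)\tan\psi_1.$$

For Example I, apply Corollary 4.1; the case $k=1$ is trivial. For Example II, apply (4.3) with order $n-1$ and use $\sin\psi=(1+\cot^2\psi)^{-1/2}$. ∎

### 5.2 The eigenvalue

**Theorem 5.2** *Let $1\le k<n$. In Example I, $\lambda_n-\mu_k\ge\frac\delta4\,\Gamma\varepsilon_{k-1}^2\tan^2\psi_1$. In Example II, $\gamma(s_k^-)^2\le\lambda_n-\mu_k\le\Gamma(s_k^+)^2$.*

*Proof:* For a unit vector $y$, the number $\lambda_n-y^*Ay$ lies between $\gamma\sin^2\angle(u,y)$ and $\Gamma\sin^2\angle(u,y)$. Minimizing over unit vectors $y\in\mathcal K_k$ gives

$$\gamma\sin^2\psi_k\le\lambda_n-\mu_k\le\Gamma\sin^2\psi_k.$$

Now apply Theorem 5.1. In Example I we also use $\gamma\ge\delta\Gamma$ and $\sin^2\psi_k\ge\frac12\tan^2\psi_k$, which holds because $\psi_k\le\psi_1=\pi/4$. ∎

The statements about Example II are Theorems 6.2 and 6.4 of [6]. Example I attains the two bounds in (5.1) to within the factors $\sqrt2$ and $4/\delta$, respectively, at every step $1\le k<n$.

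## 6 Conclusions

The sharpness of (1.2) at all steps follows from two facts. A tridiagonal matrix spreads information by one position per step, and the entries of its inverse can decay as slowly as $q^{|i-j|}$. Testing the residual against $e_k+e_{-k}$ turns these facts into the exact formula (4.1), and so into Li's theorem with a factor $\sqrt2$ independent of $n$, $k$ and $\delta$. The same lemma gives the residuals for Chebyshev zeros and for Meinardus's example.

Our Lanczos results concern only a simple largest eigenvalue or, after replacing $A$ by $-A$, a simple smallest one. As in [6], interior eigenvalues are not treated.
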